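# Sharp Approximation Thresholds for Maxmin Strategies in Closed Classes of Games with Two-Sided Imperfect Recall

Claude

*Autonomous unpublished manuscript*

**Keywords:** Game Theory, Imperfect Recall, Maxmin Strategies, Hardness of Approximation.

**Abstract.** When both players of a zero-sum extensive-form game have imperfect recall, computing the behavioral maxmin value is $\Sigma_2^P$-hard. We determine how well maxmin strategies can be approximated in games without absentmindedness where the maximizer has a bounded number of moves and actions. Our result covers every class of such games that is closed under changing the maximizer's signals and under preliminary moves of chance and the opponent. Apart from boundary cases, each class is described by two sharp thresholds. Unless P = NP, no polynomial-time algorithm has a better worst-case guarantee than a fixed strategy that ignores the input. With an NP oracle, one can reach the guarantee given by the worst gap in the class between mixed and behavioral strategies, and going further is $\Sigma_2^P$-hard. For games of value at least $c$ where the maximizer has $k$ moves with $b$ actions, the thresholds are $c/b^k$ and $c/b^{k-1}$. We also give versions of the second threshold for players with A-loss recall.

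## 1 INTRODUCTION

Imperfect recall keeps strategies in large extensive-form games small: a player who forgets earlier observations needs far fewer information sets (Waugh et al., 2009). The saving requires behavioral strategies, which can be weaker than mixed strategies once perfect recall fails (Kuhn, 1953). A Nash equilibrium may then not exist, and finding a maxmin strategy is NP-hard (Koller and Megiddo, 1992).

Bošanský et al. (2016) approximate maxmin strategies to any precision in games without absentmindedness, and Čermák et al. (2018) develop the method further. It has two sources of exponential cost. One is a branch-and-bound search over the strategies of the maximizer. The other is the set of best-response constraints, which can be exponentially large unless the opponent has A-loss recall. This leaves open what can be guaranteed by an algorithm that pays neither cost, or that pays only for best responses.

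Later work settled the complexity of high precision. With two forgetful players, the maxmin value and the existence of an equilibrium are $\Sigma_2^P$-complete at inverse-polynomial precision (Zhang et al., 2023; Tewolde et al., 2024; Carminati et al., 2026). Constant gaps that are not tight are known for min-max satisfiability (Ko and Lin, 1995). Sum-of-squares hierarchies have also been applied to imperfect recall games (Zheng et al., 2026). To our knowledge, no sharp approximation threshold was known for the two-sided problem.

### 1.1 Our Contribution

Suppose that a game has maxmin value at least $c$, and that we want a strategy guaranteeing $s<c$. We assume no absentmindedness, utilities in $[0,1]$, and a bounded number of moves and actions for the maximizer. The number of information sets is unrestricted. For every *closed* class of such games (Section 2.2), we find thresholds $\omega(c)$ and $\kappa(c)$ that separate three regimes.

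Table 1 shows the result for all games in which the maximizer moves at most $k$ times, has $b$ actions, and knows the number of her move.

| Required guarantee | Arbitrary opponent | Opponent with A-loss recall |
|---|---|---|
| $s<c/b^k$ | uniform play suffices | uniform play suffices |
| $c/b^k<s<c/b^{k-1}$ | NP-hard, solvable with an NP oracle | polynomial time |
| $c/b^{k-1}<s<c$ | $\Sigma_2^P$-hard | NP-hard |

*Table 1: The regimes for $k,b\ge2$ and $0<c<1$. The last row refers to distinguishing value at least $c$ from value below $s$.*

The main step is a reduction that applies to any single game without absentmindedness. If mixed strategies guarantee $\bar v$ and behavioral strategies only $v$, the reduction makes essentially the whole interval $[v,\bar v]$ a $\Sigma_2^P$-hardness gap. It adds only chance moves and two moves of the opponent. A matching algorithm shows that, in a closed class, these gaps are the only obstacle for algorithms with an NP oracle.

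The closest result in form is the theorem of Raghavendra (2008), which turns semidefinite integrality gaps of constraint satisfaction problems into Unique Games hardness. Bhangale et al. (2015) obtain ratios approaching $b^{1-k}$ for constraint satisfaction with a short explicit list of objectives. The same ratio is the worst loss from lack of correlation in normal-form team games (Basilico et al., 2017). In our problem the opponent has exponentially many objectives, and finding the worst one is itself NP-hard.

The proofs are collected in the appendix.

## 2 TECHNICAL PRELIMINARIES

Throughout, a *game* is a finite two-player zero-sum extensive-form game with rational data in which no play visits an information set twice. Player 1 maximizes a utility $u\in[0,1]$. The tree is given explicitly, and $N$ is its encoding length.

The *guarantee* of a strategy $\beta$ of player 1 is $g_G(\beta)=\min_\tau u(\beta,\tau)$. Without absentmindedness, it suffices to let $\tau$ range over pure strategies. We write $v(G)$ and $\bar v(G)$ for the largest guarantees of behavioral and mixed strategies. Then $v\le\bar v$. If player 2 has perfect recall, equality holds exactly when a behavioral Nash equilibrium exists.

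*Example 1:* Player 2 secretly picks a bit. Player 1 then names a bit twice, forgetting her first choice. She receives $1$ if she names the secret bit both times, $1/3$ if she names the other bit both times, and $0$ otherwise. Here $v=1/3$ and $\bar v=2/3$.

### 2.1 Types of Recall

The *sequence* of a player at a node lists her earlier information sets and actions. She has *A-loss recall* if any two distinct sequences leading to one of her information sets contain different actions at some common information set. Her *perfect recall refinement* splits each of her information sets according to her sequence. The following fact is known (Kaneko and Kline, 1995).

**Lemma 1.** *If a player has A-loss recall, each of her pure strategies in the refinement is realization equivalent to a pure strategy of the original game.*

Consequently, best responses of an opponent with A-loss recall can be computed in polynomial time. If player 1 has A-loss recall, $\bar v$ is the maxmin value of her refinement.

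### 2.2 Closed Classes of Games

A *frame* consists of disjoint finite sets $\Theta_1,\dots,\Theta_k$ of *decision points*, each with a finite set of actions. We call $\Theta_j$ round $j$.

**Definition 1.** A game is *on the frame* if it comes with the following data.

1. There are sets $E_1,\dots,E_k$ of *signal nodes*. Every play meets each set exactly once, in this order. Leaves may be signal nodes, and a node that serves several rounds is counted separately for each.
2. Every signal node $e$ has a *signal* $\operatorname{sig}(e)$. Different rounds use different signals.
3. Every node $h$ of player 1 has a decision point $\theta(h)$. Along a play, decision points do not repeat and their rounds do not decrease.
4. If $\theta(h)\in\Theta_j$, some $e\in E_j$ lies at or before $h$, and the information set of $h$ is $(\theta(h),\operatorname{sig}(e))$.

In a card abstraction, decision points are betting sequences and signals are buckets. In a team game, rounds can be team members. We write $\mathcal G_{k,b}$ for the class of all games on the frame with $k$ rounds, each having one decision point with $b$ actions.

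A *behavior* for a round gives an action distribution at each of its decision points. A behavioral strategy assigns a behavior to every signal. It is *blind* if it uses one behavior for all signals of a round. A blind strategy can be played in every game on the frame.

**Definition 2.** A *compound* of games starts with a *preamble*, a finite tree in which only chance and player 2 move. Each leaf of the preamble carries a copy of one of the games and a *label* for each player. Leaves that share a label carry the same game. Inside a copy, a player observes her label and her information set in the copied game.

For games on a frame, the label of player 1 becomes part of every signal.

**Definition 3.** A nonempty class of games on a fixed frame is *closed* if it contains all compounds of its members and all games obtained from its members by changing signals.

The class $\mathcal G_{k,b}$ is closed. Every family of games on a frame generates a closed class, so the definition allows restricted utilities.

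For a class $\mathcal C$, define
$$\omega(c)=\sup_{\beta\text{ blind}}\ \inf\{g_G(\beta):G\in\mathcal C,\ v(G)\ge c\},$$
$$\kappa(c)=\inf\{v(G):G\in\mathcal C,\ \bar v(G)\ge c\},$$
and let $c_{\max}=\sup_{G\in\mathcal C}v(G)$.

A *recall subclass* of a closed class is obtained by requiring A-loss recall of neither, one, or both players. The three quantities always refer to the class under discussion.

**Lemma 2.** *For every recall subclass, $\omega$ and $\kappa$ are nondecreasing and continuous on $(-\infty,c_{\max})$.*

### 2.3 Tools

We use the following published results.

**(T1)** For every prime $m$ and $\gamma>0$, there is a polynomial-time encoding $\operatorname{Enc}$ of bit strings of a given length into $[m]^n$ with the following property. Given a word in $[m]^n$, one can list in polynomial time all strings whose encodings agree with it in at least $(1/m+\gamma)n$ positions (Guruswami and Sudan, 2000).

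**(T2)** Let $R(\varphi,T)$ be an NP predicate, where $T$ is a bit string, and let $\delta,\delta'>0$. There is a nonadaptive polynomial-time verifier that knows $\varphi$, uses logarithmically many random bits, and reads $O(1)$ bits of $T$ and of a proof. If $R(\varphi,T)$ holds, it accepts some proof with probability 1. If $T$ has relative distance more than $\delta$ from every string satisfying $R(\varphi,\cdot)$, it accepts every proof with probability at most $\delta'$ (Ben-Sasson et al., 2006; Dinur and Reingold, 2006). This follows from the version for circuits by applying it to the witness together with sufficiently many copies of $T$.

**(T3)** A label cover instance is a bipartite graph $(U,W,E)$ with maps $\phi_e:\Sigma_U\to\Sigma_W$. An assignment satisfies $e=(u,w)$ if $\phi_e$ maps the value of $u$ to that of $w$. For every $\delta>0$, 3SAT instances of size $n$ reduce to label cover instances of size $n\operatorname{polylog}n$ over constant alphabets. Satisfiable formulas give satisfiable instances. Otherwise at most a $\delta$ fraction of the edges can be satisfied (Bafna et al., 2024, Theorem 1.2).

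**(T4)** If a set of words of length $n$ has probability at least $1/K$ under a product distribution, the expected Hamming distance of a random word from it is at most $\sqrt{(n\ln K)/2}$. This follows from the bounded differences inequality (McDiarmid, 1989).

We also use the ellipsoid method (Grötschel et al., 1988) and explicit constant-degree expanders of all sizes (Hoory et al., 2006).

## 3 APPROXIMATION THRESHOLDS

The problem $\mathrm{MAXMIN}(c,s)$ takes a game in the class with $v(G)\ge c$ and asks for a behavioral strategy with guarantee at least $s$. The problem $\mathrm{GAP}(c,s)$ asks to distinguish $v(G)\ge c$ from $v(G)<s$. The class and the rational numbers $c,s$ are fixed.

**Theorem 1.** *Consider a closed class, and let $s<c<c_{\max}$.*

1. *If $s<\omega(c)$, one fixed blind strategy solves $\mathrm{MAXMIN}(c,s)$.*
2. *If $s>\omega(c)$, then $\mathrm{MAXMIN}(c,s)$ is NP-hard under Turing reductions.*
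3. *If $s<\kappa(c)$, then $\mathrm{MAXMIN}(c,s)$ is solvable in polynomial time with an NP oracle.*
4. *If $s>\kappa(c)$, then $\mathrm{GAP}(c,s)$ is $\Sigma_2^P$-hard. Hence no algorithm as in part 3 exists unless $\Sigma_2^P=\mathrm P^{\mathrm{NP}}$.*

*Parts 3 and 4 also hold for the subclass in which player 1 has A-loss recall.*

A-loss recall of the opponent lowers the complexity on both sides of the second threshold by one level.

**Theorem 2.** *Consider a recall subclass in which player 2 has A-loss recall, and let $s<c<c_{\max}$. If $s<\kappa(c)$, then $\mathrm{MAXMIN}(c,s)$ is solvable in polynomial time. If $s>\kappa(c)$, both problems are NP-hard. In that case the Exponential Time Hypothesis excludes time $2^{N/\log^C N}$ for some constant $C$.*

For a fixed frame and precision, the search of Bošanský et al. takes $2^{O(N\log N)}$ iterations. Under that hypothesis, its exponent is optimal up to polylogarithmic factors beyond the threshold.

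## 4 ALGORITHM FOR APPROXIMATING MAXMIN STRATEGIES

### 4.1 Linear Relaxation

A *plan* for round $j$ chooses an action at each decision point of $\Theta_j$. Let $D_j$ be the set of these plans, and let $D=D_1\times\dots\times D_k$.

The variables are a distribution $p_\xi$ on $D_j$ for each signal $\xi$ of round $j$, and a distribution $q_e$ on $D_1\times\dots\times D_j$ for each $e\in E_j$. For a leaf $z$, let $C(z)$ be its chance probability and $e(z)$ its signal node in $E_k$. Let $\tau(z)\in\{0,1\}$ indicate whether $\tau$ is consistent with $z$. Put
$$u(q,\tau)=\sum_z C(z)\,\tau(z)\,u(z)\sum_{\pi\in D\text{ consistent with }z}q_{e(z)}(\pi).$$

The relaxation maximizes $\min_\tau u(q,\tau)$ subject to two families of constraints.

- **(L1)** For $e\in E_j$ with $j>1$, the marginal of $q_e$ on the first $j-1$ plans is the distribution at the preceding signal node.
- **(L2)** The marginal of $q_e$ on its last plan is $p_{\operatorname{sig}(e)}$.

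Every mixed strategy gives a feasible point, so the optimum is at least $\bar v(G)$. A feasible point need not come from a mixed strategy of $G$. The next proposition realizes it by a mixed strategy of a larger game, in which behavioral strategies gain almost nothing.

**Proposition 1.** *Let $G$ be on a frame. Suppose that $(p,q)$ satisfies (L1), and satisfies (L2) up to total variation distance $\delta$. For every $\eta>0$ there is a game $G^*$ with*
$$v(G^*)\le v(G)+\eta,\qquad \bar v(G^*)\ge\min_\tau u(q,\tau)-k|D|\delta-\eta .$$
*In $G^*$, player 2 picks and remembers one of finitely many copies of $G$, whose signals have been changed.*

The proof replaces signals by long lists of plans and applies concentration of measure.

### 4.2 Rounding and Its Guarantee

The rounding adapts the variable folding of Raghavendra and Steurer (2009).

**Algorithm 1**

1. Solve the relaxation, generating constraints by best responses.
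2. Round each $p_\xi$ to a fixed finite net of total variation radius $\epsilon/(2k|D|)$. Merge signals of the same round that have the same rounded distribution. Call the resulting game $\hat G$.
3. Enumerate a fixed grid of behavioral strategies of $\hat G$, fine enough to lose at most $\epsilon/2$. Return the one with the largest guarantee.

The number of information sets of player 1 in $\hat G$ depends only on the frame and $\epsilon$. For subclasses in which she has A-loss recall, the appendix replaces steps 1 and 2 by a merge that preserves this property.

**Theorem 3.** *For every recall subclass and fixed $\epsilon>0$, a behavioral strategy with guarantee at least $\kappa(\bar v(G)-\epsilon)-\epsilon$ can be computed in polynomial time with an NP oracle. No oracle is needed if player 2 has A-loss recall.*

## 5 LOWER BOUNDS

### 5.1 Committing the Opponent in Two Moves

Consider a verifier that draws a random string $\rho$ and reads $Q$ positions of a bit table $y$. Let $y[\rho]\in\{0,1\}^Q$ be what it sees. The following *two-move test* lets player 2 supply the table.

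1. Chance independently draws $\rho_1,\dots,\rho_t$, uniform slots $l_1,\dots,l_t\in[Q]$, and a uniform index $i\in[t]$. Let $P_j$ be the $l_j$-th position read on $\rho_j$.
2. Player 2 sees only $\rho_1,\dots,\rho_t$ and announces $w_1,\dots,w_t\in\{0,1\}^Q$.
3. He forgets this move, sees only $i$ and $(P_j)_{j\ne i}$, and announces a bit for each $j\ne i$.

He is *consistent* if these bits equal $w_j(l_j)$. The *result* of the test is $(\rho_i,w_i)$. Answering from a fixed table is always consistent.

**Lemma 3.** *Let $B$ be a set such that $\Pr[(\rho,y[\rho])\in B]\le\delta$ for every table $y$. Under every strategy of player 2, the probability that he is consistent and the result lies in $B$ is at most $\delta+Q/\sqrt{2t}$.*

The test and its symmetry argument are variants of those of Feige and Kilian (2000) and Impagliazzo et al. (2012). We rely on the fact that the test does not depend on $B$. In our reduction, $B$ depends on a witness that the reduction does not know.

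### 5.2 Reductions

**Theorem 4.** *For every game $G$ and $\epsilon>0$ with $v(G)+\epsilon<\bar v(G)-\epsilon$, it is $\Sigma_2^P$-hard to distinguish*
$$v(G')\ge\bar v(G)-\epsilon\qquad\text{from}\qquad v(G')\le v(G)+\epsilon$$
*for compounds $G'$ of copies of $G$. In the preamble, player 2 moves twice, with a number of actions that depends only on $G$ and $\epsilon$.*

Player 1 tries to use her label as a correlation device. Player 2 tries to restrict the labels to a set on which she always behaves alike. He may use a set only if he refutes every candidate witness whose encoding is biased on it. This use of list decoding is inspired by the disperser reductions of Umans (1999).

**Theorem 5.** *Consider a closed class. If $s<c<c'<c_{\max}$ and $\omega(c')<s$, then $\mathrm{MAXMIN}(c,s)$ is NP-hard under Turing reductions.*

The proof places each of several games behind a satisfiability test. It ends with the pruning argument for membership comparable sets (Beigel et al., 1995; Ogihara, 1995).

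**Theorem 6.** *For $G$ and $\epsilon$ as in Theorem 4, the same two cases are NP-hard to distinguish when player 2 moves once in the preamble and remembers his move. The reduction from 3SAT has size $n\operatorname{polylog}n$.*

NP-hardness alone could also be derived from the balanced hypergraph colorings of Guruswami and Lee (2018). To obtain the size bound, we give a direct reduction in the spirit of the partition systems of Feige (1998).

## 6 EXPLICIT THRESHOLDS

**Proposition 2.** *Let $k,b\ge2$ and $0<c<1$.*

1. *For $\mathcal G_{k,b}$, we have $\omega(c)=c/b^k$ and $\kappa(c)=c/b^{k-1}$.*
2. *For the games in $\mathcal G_{2,b}$ in which player 1 has A-loss recall,*
$$\kappa(c)=\max_{t\in\{1,\dots,b\}}\frac{t-b(1-c)}{t^2}.$$

*Both formulas for $\kappa$ remain valid if player 2 is required to have A-loss recall.*

For a recall subclass, let $\Delta=\sup(\bar v-v)$. Since $\kappa(c)\ge c-\Delta$, Theorem 3 achieves additive error $\Delta+\epsilon$ for every $\epsilon>0$. Theorems 4 and 6 show that every error below $\Delta$ is hard at the corresponding level. With two binary moves, $\Delta=1/2$ in general and $\Delta=1/3$ when player 1 has A-loss recall. Example 1 is therefore extremal.

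Theorem 4 also gives the optimal constant in the result of Tewolde et al. (2024) for zero-sum games.

**Corollary 1.** *For every $0<\epsilon<1/4$, it is $\Sigma_2^P$-hard to distinguish games that have a behavioral $\epsilon$-Nash equilibrium from games that have no behavioral $(1/2-\epsilon)$-Nash equilibrium. The numbers of moves and actions of both players can be bounded in terms of $\epsilon$. Every game has a behavioral $1/2$-Nash equilibrium.*

## 7 CONCLUSIONS

In a closed class, efficient algorithms facing a forgetful opponent do no better in the worst case than blind play, unless P = NP. Best responses raise the guarantee to the level set by the gap between mixed and behavioral strategies. Any further improvement is $\Sigma_2^P$-hard.

We do not settle the boundary cases $s=\omega(c)$, $s=\kappa(c)$ and $c=c_{\max}$. The classification also does not cover classes with a fixed bound on the opponent's moves and actions, since these are not closed. The constants in Algorithm 1 are large, and we make no claim about its practical speed.

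## APPENDIX

We use two estimates for games on a frame.

**(F1)** Changing the action distribution of player 1 at every node by at most $\delta$ in total variation changes every expected utility by at most $\delta\sum_j|\Theta_j|$. This follows by coupling the two plays.

**(F2)** If $|q_e(\pi)-q'_e(\pi)|\le\delta$ for all $e\in E_k$ and $\pi\in D$, then $|u(q,\tau)-u(q',\tau)|\le|D|\delta$. Indeed, for fixed $\pi$, the numbers $C(z)\tau(z)$ sum to 1 over the leaves consistent with $\pi$.

### Proof of Lemma 1

Fix a pure strategy of the refinement. It suffices to show that it is consistent with at most one sequence leading to each original information set.

Otherwise, take two distinct such sequences of minimum total length. They contain different actions at a common information set. The prefixes before these actions are consistent with the strategy. They are distinct, because the strategy is pure. This contradicts minimality. ∎

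### Proof of Lemma 2

Monotonicity is immediate. Let chance pick one of two games with equal probability, and tell both players which. This compound preserves A-loss recall. It averages $v$, $\bar v$, and the guarantee of every blind strategy.

Hence $\kappa$ is midpoint convex, and $\omega$ is a supremum of midpoint convex functions. Both are bounded on $(-\infty,c_{\max})$, so both are continuous there. ∎

### Proof of Proposition 1

Let $n$ be large. A *codebook* $\Phi$ assigns a word $\Phi_e\in D_j^n$ to each $e\in E_j$. For $e\in E_k$, let $e_1,\dots,e_k=e$ be the signal nodes on the path to it. Let $q_e^\Phi$ be the distribution of $(\Phi_{e_1}(i),\dots,\Phi_{e_k}(i))$ for uniform $i\in[n]$. Call $\Phi$ *admissible* if
$$|q^\Phi_e(\pi)-q_e(\pi)|\le k\delta+\eta/|D|\qquad\text{for all }e\in E_k,\ \pi\in D.$$
In $G^*$, player 2 picks an admissible codebook. Then $G$ is played with signal $(\operatorname{sig}(e),\Phi_e)$ at $e$. The argument below shows in particular that admissible codebooks exist.

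*Mixed value.* Player 1 draws $i\in[n]$ uniformly and follows the plan $w(i)$ on signal $(\xi,w)$. In copy $\Phi$ she receives $u(q^\Phi,\tau)$. The bound on $\bar v(G^*)$ follows from (F2).

*Behavioral value.* By (F1), we can partition the behaviors of each round into at most $K$ cells so that changes within cells alter utilities by at most $\eta$. Here $K$ does not depend on $n$.

Take a behavioral strategy $\beta$ of $G^*$, extended arbitrarily to all pairs $(\xi,w)$. For each signal $\xi$ of $G$, choose a cell such that
$$A_\xi=\{w:\beta(\xi,w)\text{ lies in that cell}\}$$
has probability at least $1/K$ under $p_\xi^{\otimes n}$.

Generate a random codebook $\Psi$ independently in each coordinate $i$, from the root downwards. Draw $\Psi_e(i)$ from $q_e$ conditioned on the letters already drawn at earlier signal nodes of the path. By (L1), the letters on the path to $e$ have joint distribution $q_e$. As $n\to\infty$, the following hold with probability tending to 1, uniformly in $\beta$.

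- Every entry of $q^\Psi-q$ is $o(1)$, by the law of large numbers.
- Every $\Psi_e$ is within Hamming distance $(\delta+o(1))n$ of $A_{\operatorname{sig}(e)}$. To see this, couple its independent letters with letters drawn from $p_{\operatorname{sig}(e)}$, each differing with probability at most $\delta$. Then apply (T4) and Markov's inequality.

Move each $\Psi_e$ to a nearest word $\Phi_e\in A_{\operatorname{sig}(e)}$. Along any path, at most $k(\delta+o(1))n$ coordinates change. Thus $\Phi$ is admissible once $n$ exceeds a bound that does not depend on $\beta$.

In copy $\Phi$, the behaviors at all signal nodes with original signal $\xi$ lie in one cell. There, $\beta$ is within $\eta$ of a single behavioral strategy of $G$ against every $\tau$. Player 2 picks $\Phi$ and best responds to that strategy, holding $\beta$ to $v(G)+\eta$. ∎

### Proof of Theorem 3

Separating the constraints of the relaxation means minimizing a linear function of $(\tau(z))_z$ over pure strategies. So does evaluating a guarantee. Both take polynomial time with an NP oracle, or without one if player 2 has A-loss recall. The grid in step 3 has constant size, and by (F1) the output guarantees at least $v(\hat G)-\epsilon/2$. It remains to bound $v(\hat G)$.

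*No restriction on player 1.* The optimal $q$ and the rounded $p$ satisfy the assumptions of Proposition 1 for $\hat G$, with $\delta=\epsilon/(2k|D|)$. Take $\eta=\epsilon/2$. The resulting $G^*$ belongs to the subclass and has $\bar v(G^*)\ge\bar v(G)-\epsilon$. Therefore
$$v(\hat G)\ge v(G^*)-\epsilon/2\ge\kappa(\bar v(G)-\epsilon)-\epsilon/2.$$

*A-loss recall of player 1.* Solve the sequence-form program of her refinement, with the same separation routine. Round the resulting behavioral strategy to a fixed grid. By (F1), this gives a strategy $\beta'$ of the refinement with guarantee at least $\bar v(G)-\epsilon$.

Define the *type* of a signal $\xi$ by induction on its round. It consists of the round and the set of all triples
$$\bigl(\theta,\ \hat\sigma,\ \beta'(\sigma,(\theta,\xi))\bigr).$$
Here $\sigma$ is a sequence leading to $(\theta,\xi)$. The sequence $\hat\sigma$ is obtained from it by erasing $\xi$ and replacing earlier signals by their types. The number of types is bounded in terms of the frame and $\epsilon$. Obtain $\hat G$ by replacing every signal by its type.

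The sequences leading to a merged information set are exactly the images of the sequences leading to any one of its constituents. Two distinct sequences of that constituent contain different actions at a common information set, and so do their images. Hence player 1 has A-loss recall in $\hat G$.

These images are also distinct, because decision points do not repeat. So $\beta'$ defines a strategy of the refinement of $\hat G$ that acts in the same way at every node. Lemma 1 gives $\bar v(\hat G)\ge\bar v(G)-\epsilon$. Since $\hat G$ is in the subclass, $v(\hat G)\ge\kappa(\bar v(G)-\epsilon)$. ∎

### Proof of Lemma 3

It suffices to consider a pure strategy. Put $Z_j=w_j(l_j)$, and let $\alpha(i,P_{-i})$ be the second answer. The pair $(P,Z)$ is independent of $i$. For $a\in\{0,1\}$, define
$$f_a(i,P)=\Pr[Z_{-i}=\alpha(i,P_{-i}),\ Z_i=a\mid i,P].$$
Let $Z'$ be a conditionally independent copy of $Z$ given $P$, also independent of $i$. Then
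$$2\,\mathbb E[f_0f_1]\le\Pr[Z\text{ and }Z'\text{ differ exactly in coordinate }i]\le 1/t.$$

For each $(i,P_{-i})$, define a table $y$ by letting $y(P_i)$ be a bit $a$ that maximizes $f_a(i,P)$. Then
$$\Pr[\text{consistent},\ Z_i\ne y(P_i)]=\mathbb E\min(f_0,f_1)\le\sqrt{\mathbb E[f_0f_1]}\le 1/\sqrt{2t}.$$
The answers, the table $y$, and consistency do not depend on the uniform slot $l_i$. Hence
$$\Pr[\text{consistent},\ w_i\ne y[\rho_i]]\le Q/\sqrt{2t}.$$
Finally, $\rho_i$ is independent of $(i,P_{-i})$, and thus of $y$. So $(\rho_i,y[\rho_i])\in B$ with probability at most $\delta$. Adding the last two bounds proves the lemma. ∎

### Common Setup for Theorems 4 and 6

Fix $G$ and $\epsilon$, and write $v,\bar v$ for its two values. There are a prime $m$, pure strategies $\pi_1,\dots,\pi_m$, a number $\eta\in(0,1)$, and a partition of the behavioral strategies of $G$ into $K$ cells with the following properties.

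- **(S1)** Every mixture of the $\pi_i$ that gives each index weight at most $1/m+\eta$ guarantees $\bar v-\epsilon/2$.
- **(S2)** For each cell, some pure $\tau$ holds every strategy in the cell to $v+\epsilon/2$.

For (S1), round an optimal mixed strategy to multiples of $1/m$, allowing repetitions among the $\pi_i$. The mixtures in (S1) are within total variation distance $m\eta$ of the uniform one, so a small $\eta$ suffices. Property (S2) follows from compactness.

A nonempty multiset is *$\eta$-balanced* under a coloring with colors $[m]$ if every color has frequency at most $1/m+\eta$.

### Proof of Theorem 4

We reduce from deciding $\exists x\,\forall x'\,\varphi(x,x')$.

*Valid sets.* Take the code of (T1) with $\gamma=\eta/(4K)$, and regard $\operatorname{Enc}(x)$ as a coloring of $[n]$. For $T\subseteq[n]$ with $|T|\ge n/K$, let $\Lambda(T)$ be the set of $x$ such that $T$ is not $\eta/4$-balanced under $\operatorname{Enc}(x)$.

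This set is computable in polynomial time. Suppose that color $a$ has frequency above $1/m+\eta/4$ on $T$, and let $a'$ be a most frequent color outside $T$. Then $\operatorname{Enc}(x)$ agrees in at least $(1/m+\gamma)n$ positions with the word that equals $a$ on $T$ and $a'$ elsewhere. It suffices to decode these $m^2$ words and check the candidates.

Call $T$ *valid* if $|T|\ge n/K$ and every $x\in\Lambda(T)$ has some $x'$ with $\neg\varphi(x,x')$. Validity is an NP predicate of $\varphi$ and the indicator string of $T$.

*The verifier.* Choose $\delta>0$ so small that changing at most $\delta n$ elements of an $\eta/4$-balanced set of size at least $n/K$ leaves an $\eta/2$-balanced set of size at least $n/(2K)$.

A table consists of the indicator string of a set $T$ and a proof. The verifier runs (T2) for validity, with distance $\delta$ and error $\epsilon/4$. It also reads the indicator string at $r$ independent uniform positions, where $r$ is a large constant. If (T2) accepts and some sampled bit is 1, it outputs the multiset $S$ of sampled positions whose bit is 1. Otherwise it outputs a set $S_0=\{*_1,\dots,*_m\}$ of extra labels.

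*The game.* The preamble runs the two-move test for this verifier, with $Q/\sqrt{2t}\le\epsilon/4$. If player 2 is consistent, $S$ is the output of the verifier on the result of the test. Otherwise $S=S_0$. Chance draws the label of player 1 uniformly from $S$, and $G$ is played. The label of player 2 is constant.

The game has polynomial size, and the two preamble moves have constantly many actions.

*The sentence is true.* Let $x$ be a witness. Color the labels by $\chi=\operatorname{Enc}(x)$, extended by $\chi(*_i)=i$. Since $x$ cannot be refuted, every valid set is $\eta/4$-balanced under $\chi$.

For every table, the output of the verifier fails to be $\eta$-balanced with probability at most $\epsilon/4$. If $T$ is more than $\delta$-far from all valid sets, this follows from (T2), because $S_0$ is balanced. Otherwise $T$ is $\eta/2$-balanced and has density at least $1/(2K)$. The claim then follows from the law of large numbers for sufficiently large $r$.

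Apply Lemma 3, with $B$ the set of results whose output is not $\eta$-balanced. Against every pure strategy of player 2, the multiset $S$ in the game is $\eta$-balanced with probability at least $1-\epsilon/2$.

Let player 1 use $\pi_{\chi(\ell)}$ on label $\ell$. This is a pure, hence behavioral, strategy. By (S1), it guarantees at least $(1-\epsilon/2)(\bar v-\epsilon/2)\ge\bar v-\epsilon$.

*The sentence is false.* Now every set of size at least $n/K$ is valid. A behavioral strategy of player 1 assigns a behavioral strategy of $G$ to each label. Some cell contains the strategies of a set $T\subseteq[n]$ of at least $n/K$ labels.

Player 2 answers from the indicator string of $T$ and a correct proof. In $G$, he uses the strategy that (S2) gives for this cell. The label lies in $T$ except with probability $(1-1/K)^r$ or less, which is at most $\epsilon/2$ for large $r$. The expected utility is at most $v+\epsilon$. ∎

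### Proof of Theorem 5

*A finite family that defeats every strategy.* For every blind $\beta$, there is a game $G_\beta$ in the class with $v(G_\beta)\ge c'$ and $g_{G_\beta}(\beta)<s$. By (F1), the guarantee stays below $s$ for all strategies of $G_\beta$ whose behaviors are within some radius $r_\beta>0$ of those of $\beta$.

Finitely many balls of radius $r_\beta/2$ cover the blind strategies. Select the corresponding games, and let $M$ bound their numbers of signals. Partition the behaviors of each round into at most $K$ cells, each of diameter less than every selected $r_\beta/2$. Then, for every choice of one cell per round, some selected game holds all strategies that stay in these cells below $s$.

Take a pool of $KM$ signals for each round. Let $H_1,\dots,H_R$ be all games obtained from a selected game by renaming its signals injectively into the pools. Each has value at least $c'$.

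Every strategy on the pools uses a single cell on at least $M$ signals of each round. It therefore guarantees less than $s$ in some $H_j$. In particular, $R\ge2$.

*Hiding the relevant game.* Given formulas $\varphi_1,\dots,\varphi_R$, build the following game. Player 2 picks $j$ and takes the two-move test for a verifier of the satisfiability of $\varphi_j$. If he is consistent and the result is accepting, $H_j$ is played with the pool signals. Otherwise $H_1$ is played with a separate set of signals. He is told $j$ and which case occurred.

This is a compound followed by a change of signals, so it lies in the class. By (T2) and Lemma 3, we can arrange the following. If $\varphi_j$ is satisfiable, player 2 can pass its test with probability 1. Otherwise he passes with probability at most $c'-c$.

Suppose that $\varphi_j$ is the only satisfiable formula. Player 1 can play optimally for $H_j$ on the pools and optimally for $H_1$ on the separate signals. This guarantees at least $c'-(c'-c)=c$, so the promise holds. Since player 2 can force $H_j$, every correct output guarantees at least $s$ in $H_j$.

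*Pruning.* For arbitrary formulas, call the solver on this game, and replace an invalid output by uniform play. Find an index $j^*$ such that the output guarantees less than $s$ in the fixed game $H_{j^*}$. By the preceding paragraph, $\varphi_{j^*}$ is not the only satisfiable formula. Deleting it preserves whether the list contains a satisfiable formula.

To decide a formula, assign its variables one at a time and keep a list of restrictions. At each step, replace every member by its two restrictions, and prune until fewer than $R$ remain. This takes polynomially many calls. At the end, all members are constants. ∎

### Proof of Theorem 6

Take a label cover instance from (T3) with $m\sqrt\delta\le\eta/(2K)$. Let $F$ be the set of all functions $\Sigma_W\to[m]$, and write $w(e)$ for the endpoint of $e$ in $W$. The labels of player 1 are the pairs in $W\times F$.

*The game.* For each $u\in U$, place a constant-degree regular expander on the set $E_u$ of its edges. Its normalized second singular value is at most a small constant $\lambda$. A *window* is the multiset of neighbors of one element of $E_u$.

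A *lottery* is a nonempty submultiset of the product of a window with $F$ that is $\eta$-balanced under $(e,f)\mapsto f(\phi_e(a))$ for every $a\in\Sigma_U$. The full product is a lottery, and there are $O(|E|)$ lotteries, each of constant size.

Player 2 picks and remembers a lottery. Chance draws $(e,f)$ uniformly from it. Player 1 receives the label $(w(e),f)$, and $G$ is played.

*The instance is satisfiable.* Let a satisfying assignment give the value $a_w$ to $w$. Player 1 uses $\pi_{f(a_w)}$ on label $(w,f)$. Every lottery is balanced under this coloring, so (S1) applies.

*The instance has value at most $\delta$.* Fix a behavioral strategy. Some cell contains the strategies of a set $T$ of labels with $\Pr[(w(e),f)\in T]\ge1/K$ for uniform $e\in E$ and $f\in F$. By (S2), it suffices to find a lottery whose labels all lie in $T$. Define
$$d_w=\Pr_f[(w,f)\in T],\qquad h_w(a',i)=\mathbb E_f\bigl[\mathbf 1_T(w,f)\,(\mathbf 1[f(a')=i]-1/m)\bigr].$$

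For fixed $i$, the functions $\mathbf 1[f(a')=i]-1/m$, for $a'\in\Sigma_W$, are orthogonal and have norm at most 1. Hence $\sum_{a'}h_w(a',i)^2\le1$. We can therefore assign each $w$ a random value that equals $a'$ with probability at least $h_w(a',i)^2$. The bound on the value of the instance gives, for every assignment $(a_u)$ and every $i$,
$$\mathbb E_{e=(u,w)}\,h_w(\phi_e(a_u),i)^2\le\delta.$$
Weight the vertices $u$ by degree. Summing over $i$ and using the Cauchy–Schwarz inequality, we obtain
$$\mathbb E_u\max_{a,i}\ \mathbb E_{e\in E_u}h_{w(e)}(\phi_e(a),i)\le m\sqrt\delta\le\eta/(2K).$$
Since $\mathbb E_e\,d_{w(e)}\ge1/K$, there is a vertex $u$ for which all $m|\Sigma_U|$ functions
$$e\mapsto\eta\,d_{w(e)}-h_{w(e)}(\phi_e(a),i)$$
have mean at least $\eta/(2K)$ on $E_u$.

These functions are bounded by 2 in absolute value, so their averages over a random window have variance at most $4\lambda^2$. For small $\lambda$, Chebyshev's inequality gives a window on which all the averages are positive. This says that the pairs of that window with labels in $T$ form a nonempty multiset that is $\eta$-balanced for every $a$. It is the required lottery. ∎

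### Proofs of Theorems 1 and 2

Part 1 follows from the definition of $\omega$. By (F1), the blind strategy can be taken rational.

The other parts use Lemma 2. If $s>\omega(c)$, then $s>\omega(c')$ for some $c'\in(c,c_{\max})$, and Theorem 5 applies. If $s<\kappa(c)$, then $s<\kappa(c-\epsilon)-\epsilon$ for some $\epsilon>0$, and Theorem 3 applies.

If $s>\kappa(c)$, some game in the class has $\bar v>c$ and $v<s$. Apply Theorem 4, or Theorem 6 if player 2 must have A-loss recall, with small $\epsilon$. Both constructions preserve A-loss recall of player 1. The second also preserves that of player 2.

Finally, a solver for $\mathrm{MAXMIN}(c,s)$ decides $\mathrm{GAP}(c,s)$: run it for its allotted time and check whether its output guarantees $s$. The check takes one NP query, or polynomial time if player 2 has A-loss recall. The bound under the Exponential Time Hypothesis follows from $N\le n\operatorname{polylog}n$. ∎

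### Proof of Proposition 2

By Lemma 2, we may assume that $c$ is rational. Player 2 has perfect recall in every game constructed below, which gives the last sentence of the proposition.

*Part 1.* Uniform play guarantees at least $v/b^k$. Every blind strategy gives probability at most $b^{-k}$ to some list of $k$ actions. The game that pays $c$ for that list and 0 otherwise shows that $\omega(c)=c/b^k$.

Given a mixed strategy, keep its first-round marginals and play uniformly afterwards. Every leaf keeps at least a $b^{1-k}$ fraction of its probability. Thus $\kappa(c)\ge c/b^{k-1}$.

For the converse, let player 2 secretly pick $o_2,\dots,o_k\in\mathbb Z_b$. Player 1 has constant signals. She receives $c$ if her actions satisfy $a_j=a_1+o_j$ for all $j\ge2$, and 0 otherwise. Uniform offsets hold her to $c/b^{k-1}$.

At every round-$j$ signal node after the choice $o$, let $q_e$ be the distribution of $(a,a+o_2,\dots,a+o_j)$ for uniform $a$. This satisfies (L1) and (L2) with uniform marginals, and has value $c$. Proposition 1 and Lemma 2 give $\kappa(c)\le c/b^{k-1}$.

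*Part 2, upper bound.* Put $\lambda=b(1-c)$ and $u_i=\min(1,\max(0,i-\lambda))$. Then $\sum_{i\le t}u_i=\max(0,t-\lambda)$.

Player 2 secretly ranks the $b$ actions, and player 1 moves twice with constant signals. She receives $u_i$ if she plays the action of rank $i$ both times, and 0 if her actions differ. She has A-loss recall. Repeating a uniformly random action guarantees $c$, so $\bar v\ge c$.

Against behavioral distributions $x,x'$, player 2 ranks the actions by decreasing $w_a=\sqrt{x_ax'_a}$. The utility is then $\sum_iu_iw_i^2$, where $w_1\ge\dots\ge w_b\ge0$ and $\sum_iw_i\le1$. This convex function is maximized at a vertex of that polytope. The vertices are zero and the uniform distributions on the first $t$ indices. Hence $v\le\max_t(t-\lambda)/t^2$.

*Part 2, lower bound.* Let $\bar v\ge c$, and take a behavioral strategy $\beta'$ of the refinement that guarantees $c$. By A-loss recall, each information set is reached either by the empty sequence alone, or only by actions of a single information set $J$ of the first kind.

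Fix $t\le b$ and a set $J$ of the first kind. Let $p=\beta'(J)$ and $y_a=\sqrt{bp_a}/t$. There is a vector $x$ with
$$0\le x_a\le y_a,\qquad\sum_ax_a\le1,\qquad\sum_ax_a^2\ge1/t.$$
To find it, consider the $t$ largest entries of $y$.

- If their sum is at least 1, scale them to sum to 1. The Cauchy–Schwarz inequality gives $\sum_a x_a^2\ge1/t$.
- Otherwise keep them unchanged. All other entries of $y$ are at most $1/t$, so the squares of the kept entries sum to at least $b/t^2-(b-t)/t^2=1/t$.

Set the remaining entries of $x$ to zero.

At $J$, play each $a$ with probability at least $x_a$. At an information set following $J$, guess that $a$ was played with probability at least $x_a$, and act as $\beta'$ would after $a$. Act arbitrarily if the guess is impossible. This defines a behavioral strategy.

Fix $\tau$, and let $\mu$ be the distribution of leaves under $(\beta',\tau)$. Define $\mu'$ by multiplying $\mu$ by $x_a^2/p_a$ on leaves whose first action of player 1 is $a$, and by $1/t$ on leaves where she does not move. Then $\mu'$ has total mass at least $1/t$ and satisfies $\mu'\le(b/t^2)\mu$. It is also dominated by the distribution of leaves under the new strategy. That strategy therefore receives at least
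$$\mu'(u)=\mu'(1)-\mu'(1-u)\ge\frac1t-\frac b{t^2}(1-c).\qquad∎$$

### Proof of Corollary 1

Let $\gamma=\epsilon/2$. By Proposition 2 with large $b$, some game $G$ has $\bar v\ge1-\gamma$ and $v\le\gamma$. Apply Theorem 4 with precision $\gamma$.

If $v(G')\ge1-2\gamma$, a maxmin strategy and any reply form an $\epsilon$-Nash equilibrium.

If $v(G')\le2\gamma$, player 2 can hold every behavioral strategy to $2\gamma$. Player 1 can obtain $1-\gamma$ against every strategy of player 2, since she can ignore her label and best respond in $G$. In every profile, the two gains from deviating thus sum to at least $1-3\gamma$. One of them exceeds $1/2-\epsilon$.

Finally, the expected utilities of behavioral profiles form a closed subinterval of $[0,1]$. A profile attaining its midpoint is a $1/2$-Nash equilibrium. ∎
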